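\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\proofof}[1]{\begin{flushleft}\textbf{Proof of #1}\end{flushleft}}

\title{\textbf{Admissibility of Residual-Based Step-Down Multiple Testing Procedures Under Unknown Covariance Dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotone residual-based step-down procedures for testing normal means are known to be admissible under vector loss when the covariance matrix is given. We extend this result to an unknown covariance matrix. The matrix is estimated by constrained or penalized maximum likelihood under the null, with the likelihood criterion rounded to an arbitrarily fine grid. Every resulting plug-in procedure is admissible, in every dimension and at every sample size, for two-sided and one-sided alternatives. Strict monotonicity of the scores is not needed. We then show that the rounding cannot be omitted. With two hypotheses, the Maximum Residual Down procedure based on the ordinary sample covariance matrix is inadmissible: another test has no larger type I error and strictly larger power at every alternative. The same holds in every higher dimension for block-thresholded sample covariance matrices.
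\end{abstract}

\section{Introduction}

Simultaneous tests on correlated measurements arise in genomics, imaging, finance and clinical research. Most of their theory concerns global error rates such as the false discovery rate (FDR); see \citet{BH}, \citet{BY} and \citet{FL}. Methods that use the correlations must usually estimate them, and a finite-sample guarantee proved for a known covariance matrix need not survive this step. For FDR control with a Wishart estimate, see the recent work of \citet{GS}.

A second line of research asks whether a procedure can be uniformly improved. Under the vector loss formed from the individual $0$--$1$ losses, common stepwise procedures based on marginal statistics are inadmissible in many correlated models \citep{CS05,CS08}. This led \citet{CSX} to the Maximum Residual Down (MRD) procedure, which they proved admissible when the covariance matrix is known up to a scalar. For a known matrix, \citet{GC26} proved admissibility of all procedures that rank the hypotheses by locally adaptive, strictly increasing transformations of the MRD residuals; see also \citet{GC15} and \citet{GC26b}.

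These results leave the case of unknown correlations open. \citet{CSX} suggest substituting an estimate but claim no optimality for the resulting rule, and \citet[Section~6]{GC26} pose the extension as a problem. The obstacle is that the existing proofs use the criterion of \citet{MT}, which concerns linear hypotheses on the natural parameter of an exponential family. When $\Sigma$ is unknown, that parameter is $(\Sigma^{-1}\theta,\Sigma^{-1})$, and $\theta_j=0$ is a curved hypothesis.

The present paper removes the assumption of a known covariance matrix. We fit $\Sigma$ by optimizing a rounded, possibly penalized, likelihood. Theorem~\ref{thm:adm} shows that every procedure of \citet{GC26} is admissible when run with this estimate, as are procedures with more general scores. The covariance matrix may be completely unrestricted, and the dimension may exceed the sample size. The two-sided and one-sided admissibility theorems of that paper are special cases.

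One might expect the rounding to be an artifact of the proof. Theorem~\ref{thm:inadm} shows that it is not. Without rounding, the acceptance region of an induced test can have a corner near which power may be gained at no cost in type I error. This happens for the sample covariance matrix when there are two hypotheses, and for block-structured versions of it in all dimensions.

Several classical ideas enter the proofs. The admissibility argument combines the acceptance sections of \citet{MT} with the half-space method of \citet{Bi} and \citet{St}. We apply this combination successively, in the spirit of stepwise Bayes arguments \citep{Hs,Br}. Discretized estimators are familiar from asymptotic theory \citep{LC}, although here we round the criterion and the conclusion is exact. The inadmissibility argument starts from the $D$ method of \citet{Wi}, which constructs similar tests by applying a differential operator. The new work lies in controlling both the sign of the perturbation and its effect on power.

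Section~\ref{sec:form} sets up the problem and the procedures. Sections~\ref{sec:adm} and~\ref{sec:inadm} present the admissibility and inadmissibility results. Section~\ref{sec:disc} describes what remains open, and the Appendix contains the proofs.

\section{Problem Formulation and Step-Down Procedures with Estimated Covariance}\label{sec:form}

We observe independent vectors
\[
X\sim N_n(\theta,\Sigma),\qquad Z_1,\dots,Z_m\sim N_n(0,\Sigma),\qquad m\ge0,
\]
and put
\[
N=m+1,\qquad S=\sum_{i=1}^m Z_iZ_i',\qquad T=S+XX'.
\]
The $Z_i$ may be a training sample. A sample of $N$ replicates with a common mean also takes this form after an orthogonal transformation, with $X$ equal to $\sqrt N$ times the sample mean. The parameter $(\theta,\Sigma)$ ranges over $\Theta\times\cC$, where $\cC$ is a set of positive definite matrices.

We treat three problems together, indexed by an integer $p$:
\[
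\begin{array}{lllll}
\text{two-sided:}&\Theta=\R^n,&H_{0j}:\theta_j=0,&H_{Aj}:\theta_j\ne0,&p=2;\\
\text{point null:}&\Theta=[0,\infty)^n,&H_{0j}:\theta_j=0,&H_{Aj}:\theta_j>0,&p=1;\\
\text{composite null:}&\Theta=\R^n,&H_{0j}:\theta_j\le0,&H_{Aj}:\theta_j>0,&p=1.
\end{array}
\]
A procedure $(\phi_1,\dots,\phi_n)$ consists of possibly randomized tests based on all the data. The risk of $\phi_j$ is $\E\phi_j$ under $H_{0j}$ and $1-\E\phi_j$ under $H_{Aj}$. Under vector loss, a competitor dominates the procedure if none of its $n$ risks is ever larger and one of them is somewhere smaller. An undominated procedure is admissible. All distributions in the model have the same null sets.

For a working covariance matrix $\Lambda$, an active set $\cA\subseteq\{1,\dots,n\}$ and $j\in\cA$, the MRD residual is
\[
U_j^{\cA}(x;\Lambda)=\frac{(\Lambda_{\cA}^{-1}x_{\cA})_j}{\sqrt{(\Lambda_{\cA}^{-1})_{jj}}},
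\]
where $\Lambda_{\cA}$ is the principal submatrix. This is the precision-matrix form used by \citet{GC26b}.

A history $r$ is an ordered list of rejected indices, and $\cA(r)$ is the set of remaining indices. A \emph{scoring system} assigns to each history a cutoff $C_r\in\R$ and functions $h_{r,j}:\R\to\R$, $j\in\cA(r)$. The procedure starts from the empty history. At history $r$ it selects the active index with the largest score $h_{r,j}(U_j^{\cA(r)}(x;\Lambda))$, with ties going to the smallest index. If that score exceeds $C_r$, the hypothesis is rejected and its index is appended to $r$. If not, all active hypotheses are accepted. We write $\Phi(x;\Lambda)$ for the resulting vector of decisions.

A system is \emph{regular} if its functions $h_{r,j}$ are nondecreasing when $p=1$, and have intervals as sublevel sets when $p=2$. It is \emph{strictly monotone} if each $h_{r,j}(u)$ is a strictly increasing function of $u$ when $p=1$, and of $|u|$ when $p=2$. The systems of \citet{GC26} are strictly monotone, hence regular. MRD itself uses $u$ or $|u|$ with positive stage cutoffs $C_1\ge\dots\ge C_n$.

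To estimate $\Sigma$, fix a finite or countable list of candidates $(\mu_k,\Sigma_k)\in\Theta\times\cC$, $k=1,2,\dots$, and penalties $\pi_k\in\R$. Define
\[
W_k=\tr\bigl[\Sigma_k^{-1}\{S+(X-\mu_k)(X-\mu_k)'\}\bigr],\qquad
\ell_k=\frac{W_k}{N}+\log\det\Sigma_k+\pi_k .
\]
Up to a constant, $\ell_k-\pi_k$ is $-2/N$ times the log-likelihood. For a precision $\varepsilon>0$, let
\begin{equation}\label{eq:round}
q_k=\Bigl\lfloor\frac{\max(\ell_k,-1/\varepsilon)}{\varepsilon}\Bigr\rfloor,\qquad
\hat k=\text{the smallest $k$ that minimizes }q_k .
\end{equation}
The minimum exists because the $q_k$ are integers bounded below. The selected candidate satisfies
\begin{equation}\label{eq:near}
\ell_{\hat k}<\max\bigl(\inf_k\ell_k,\,-1/\varepsilon\bigr)+\varepsilon .
\end{equation}
The \emph{rounded plug-in procedure} is
\[
\hat\Phi=(\hat\phi_1,\dots,\hat\phi_n)=\Phi(X;\Sigma_{\hat k}).
\]
We allow its scoring system to depend on $(\hat k,W_{\hat k})$ in a jointly Borel way. Scores and cutoffs may therefore be calibrated to the estimated covariance matrix.

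\begin{remark}\rm
Take $\mu_k=0$ and let the $\Sigma_k$ be dense among the positive definite matrices. With $\pi_k=0$, the estimate is a rounded version of $T/N$. The penalty $\lambda\tr\Sigma_k^{-1}$ gives a rounded version of $T/N+\lambda I$, and an entrywise $\ell_1$ penalty on $\Sigma_k^{-1}$ gives the graphical lasso \citep{FHT}. Restricting the candidates gives intraclass, factor, banded or block-diagonal fits.
\end{remark}

\section{Admissibility of Rounded Plug-In Procedures}\label{sec:adm}

We first describe the acceptance sections for a fixed working matrix. The next lemma extends the interval property of \citet{CSX} and \citet{GC26} to regular systems, and it uses their residual-shift identity. Below, $e_j$ is the $j$th coordinate vector, and both $\varnothing$ and $\R$ count as intervals and as half-lines.

\begin{lem}\label{lem:section}
For a regular system and any $x$, $\Lambda$ and $j$, the set of $t\in\R$ for which $\Phi(x+t\Lambda e_j;\Lambda)$ accepts $H_{0j}$ is an interval if $p=2$ and a lower half-line if $p=1$.
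\end{lem}
\begin{proof}See Appendix.\end{proof}

The lines in Lemma~\ref{lem:section} depend on $\Lambda$, so a plug-in procedure has different distinguished lines in different parts of the sample space. We therefore need a form of the Matthes--Truax argument that applies on part of that space. Let $\phi_j^k$ be the test of $H_{0j}$ obtained by always using candidate $k$, with the system attached to $(k,W_k)$.

\begin{lem}\label{lem:local}
Suppose that the systems are regular, that $(\mu_k)_j=0$, and that $t\Sigma_k\in\cC$ for $0<t\le1$. Let $D$ be a bounded statistic with $\E D\le0$ throughout $H_{0j}$ and $\E D\ge0$ throughout $H_{Aj}$. If, for some $c\in\R$,
\begin{equation}\label{eq:sign}
(1-2\phi_j^k)D\ge0
\end{equation}
almost surely on $\{W_k<c\}$, then $D=0$ almost surely on $\{W_k<c\}$.

If the system does not depend on $W_k$ and \eqref{eq:sign} holds almost surely on the whole sample space, then $D=0$ almost surely, without the assumption on the multiples of $\Sigma_k$.
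\end{lem}
\begin{proof}See Appendix.\end{proof}

The rule \eqref{eq:round} arranges sets of the form $\{W_k<c\}$ in a well-ordered list. It uses candidate $k$ on the part of such a set not covered by earlier sets. Lemma~\ref{lem:local} can then be applied to one set after another, which gives the main result.

\begin{thm}\label{thm:adm}
Consider any of the three testing problems, with any $n\ge1$ and $m\ge0$. Let $\cC$ be closed under multiplication by positive scalars; for example, let $\cC$ contain all positive definite matrices. Let $\hat\Phi$ be a rounded plug-in procedure with regular scoring systems and arbitrary candidates, penalties and precision $\varepsilon>0$.
\begin{enumerate}
\item If $(\mu_k)_j=0$ for all $k$, then every test of $H_{0j}$ whose risk is at most that of $\hat\phi_j$ on $\Theta\times\cC$ equals $\hat\phi_j$ almost surely.
\item If $\mu_k=0$ for all $k$, then $\hat\Phi$ is admissible under vector loss.
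\end{enumerate}
If there is a single candidate and the system does not depend on $W_1$, both statements hold for every set $\cC$ containing $\Sigma_1$.
\end{thm}
\begin{proof}See Appendix.\end{proof}

Taking $m=0$ and $\cC=\{\Sigma_1\}$ recovers Theorems~1 and~2 of \citet{GC26}. One candidate with scores $|u|/W_1^{1/2}$ gives the unknown-scale procedure of \citet{CSX}. The candidates need not be dense in $\cC$, so a misspecified working model does not affect admissibility.

In the unrestricted model, fine rounding rarely changes a decision.

\begin{cor}\label{cor:approx}
Let $\cC$ contain all positive definite matrices, let the $\Sigma_k$ be dense in $\cC$, and let $\mu_k=0$, $\pi_k=0$ and $m\ge n$. Fix a strictly monotone system. Then $\hat\Phi$ is admissible for every $\varepsilon>0$, and almost surely $\hat\Phi=\Phi(X;T/N)$ for all sufficiently small $\varepsilon$. If $m\to\infty$ and $\varepsilon\to0$ with $(\theta,\Sigma)$ fixed, then $\hat\Phi$ equals the known-covariance procedure $\Phi(X;\Sigma)$ with probability tending to one.
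\end{cor}
\begin{proof}See Appendix.\end{proof}

\begin{remark}\rm
With $\mu_k=0$, the covariance matrix is fitted under the global null, and strong signals can inflate it. Part~1 of Theorem~\ref{thm:adm} offers an alternative. For each $j$, use a list in which only the $j$th mean is constrained to be zero, and retain the $j$th decision. These $n$ decisions again form an admissible procedure.
\end{remark}

\begin{remark}\rm
\citet{GC26} ask whether strict monotonicity of the scores is necessary for admissibility. It is not, since regular scores may have flat pieces and may be asymmetric. For known covariance, the case of nondecreasing functions of $|u|$ is stated in \citet{GC15}.
\end{remark}

\section{Inadmissibility of Unrounded Plug-In Procedures}\label{sec:inadm}

Throughout this section we fix a strictly monotone system in which every score crosses its cutoff at a point $\gamma_{r,j}\in(0,\infty)$. That is, $h_{r,j}(u)$ lies below or above $C_r$ according as $u$ (or $|u|$, if $p=2$) lies below or above $\gamma_{r,j}$. MRD has this property.

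We begin with $n=2$ and $m\ge2$. The statistic $V=(X_1,X_2,T_{11},T_{12},T_{22})$ takes values in the open set $\mathcal V\subset\R^5$ on which $T-XX'$ is positive definite. Identify each $\xi\in\R^5$ with a vector $\eta\in\R^2$ and a symmetric matrix $\Omega$ through
\[
\xi\cdot V=\eta'X-\tfrac12\tr(\Omega T).
\]
Then $V$ has density $c(\xi)e^{\xi\cdot v}w(v)$, where $\Omega=\Sigma^{-1}$, $\eta=\Omega\theta$ and $w=\det(T-XX')^{(m-3)/2}$. The hypothesis $H_{01}$ is described by the quadratic form
\[
P(\xi)=\Omega_{22}\eta_1-\Omega_{12}\eta_2,
\]
which equals $\theta_1\det\Omega$ at parameter points.

Write $W^{2p,\infty}$ for the functions whose weak derivatives up to order $2p$ are bounded. If $G\in W^{2p,\infty}$ has compact support in $\mathcal V$, integration by parts gives the identity underlying the $D$ method:
\begin{equation}\label{eq:D}
\E\,\frac{\{P(\partial)^pG\}(V)}{w(V)}=c(\xi)\,(\theta_1\det\Omega)^p\int G(v)e^{\xi\cdot v}\,dv .
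\end{equation}
To improve a test, we need $P(\partial)^pG$ to be nonnegative where the test accepts and nonpositive where it rejects. We also need the last integral to be positive. The first step is a planar version of this problem, in polar coordinates $(\rho,\vartheta)$.

\begin{lem}\label{lem:plane}
Let $0<\vartheta_0<\pi$. Put $\sigma=1$ on the sector $0<\vartheta<\vartheta_0$ and $\sigma=-1$ elsewhere. There are $c>0$ and $g\in W^{2p,\infty}(\R^2)$, supported in the closed unit disc, such that $\int g=1$ and
\[
\sigma(-\Delta)^pg\ge cJ\quad\text{almost everywhere},\qquad J=\sum_{|\alpha|\le2p}|\partial^\alpha g|.
\]
\end{lem}
\begin{proof}See Appendix.\end{proof}

The lower bound makes the sign pattern stable under small changes of the operator. This allows us to move $g$ into the sample space. Say that a nonrandomized test $\phi(V)$ has an \emph{elliptic corner} at $v_0\in\mathcal V$ if there are smooth functions $F_1,F_2$, vanishing at $v_0$ and with independent gradients there, such that:
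\begin{enumerate}
\item near $v_0$, up to a null set, $\phi$ accepts exactly where $F_1<0$ and $F_2<0$;
\item every nonzero $\xi=(\eta,\Omega)$ in the span of $\nabla F_1(v_0)$ and $\nabla F_2(v_0)$ has $P(\xi)<0$ and $\det\Omega<0$.
\end{enumerate}

\begin{lem}\label{lem:corner}
If $\phi$ has an elliptic corner at $v_0$, then every neighborhood of $v_0$ contains the support of a function $D$ such that $0\le\phi+D\le1$ and $\E D(V)=\theta_1^pK(\theta,\Sigma)$, where $K>0$ for all $\theta\in\R^2$ and all positive definite $\Sigma$.
\end{lem}
\begin{proof}See Appendix.\end{proof}

We next locate such a corner. Let $\gamma_1,\gamma_2$ be the crossing points of coordinates $1$ and $2$ at the empty history. Let $\gamma_3$ be that of coordinate $1$ at the history $(2)$. Given $\tau\in[0,1)$, choose $\varrho\in(\tau,1)$ and define $N_0$ so that
\begin{equation}\label{eq:rho}
\frac{\gamma_1+\varrho\gamma_2}{\sqrt{1-\varrho^2}}>\gamma_3,\qquad
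N_0=\frac{\gamma_1^2+2\varrho\gamma_1\gamma_2+\gamma_2^2}{1-\varrho^2}.
\end{equation}
Any $\varrho$ close enough to $1$ satisfies the inequality.

\begin{lem}\label{lem:mrd}
Let $n=2$ and $m\ge2$. Let $\hat\Lambda=S/m$, or let $\hat\Lambda=T/N$ with $N>N_0$. The test of $H_{01}$ induced by $\Phi(X;\hat\Lambda)$ has an elliptic corner at a point where $\hat\Lambda$ has correlation $\varrho$.
\end{lem}
\begin{proof}See Appendix.\end{proof}

For $n\ge3$, we keep the same statistic $V$ and confine the perturbation to samples in which the other coordinates play no part. This must be done without disturbing \eqref{eq:D}. Let $\mathbf x_1,\dots,\mathbf x_n\in\R^N$ be the columns of the matrix with rows $X',Z_1',\dots,Z_m'$, and let $\mathbf u=(1,0,\dots,0)'\in\R^N$.

\begin{lem}\label{lem:weight}
Let $n\ge3$, $m\ge n+1$, $v_0\in\mathcal V$ and $0<\zeta<1$. There are a neighborhood $\mathcal U$ of $v_0$ and a bounded statistic $\Xi\ge0$ with the following properties on $\{V\in\mathcal U\}$.
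\begin{enumerate}
\item $\E(\Xi\mid\mathbf x_1,\mathbf x_2)$ is a positive number depending only on $(\theta,\Sigma)$.
\item If $\Xi>0$, then $|\mathbf a'\mathbf b|\le\zeta|\mathbf a||\mathbf b|$ for all $\mathbf a\in\operatorname{span}(\mathbf u,\mathbf x_1,\mathbf x_2)$ and $\mathbf b\in\operatorname{span}(\mathbf x_3,\dots,\mathbf x_n)$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix.\end{proof}

A \emph{blocked version} of $\hat\Lambda$ is obtained by setting to zero all entries that link different blocks of a partition of $\{1,\dots,n\}$. We allow two kinds of partition. The first is any fixed partition having $\{1,2\}$ as a block; for it we put $\tau=0$ in \eqref{eq:rho}. The second consists of the connected components of the graph joining two indices when their correlation in $\hat\Lambda$ exceeds a fixed $\tau\in(0,1)$ in absolute value; compare \citet{DG}. When $n=2$, the matrix $\hat\Lambda$ is a blocked version of itself.

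\begin{thm}\label{thm:inadm}
Suppose that $n=2$ and $m\ge2$, or that $n\ge3$ and $m\ge n+1$. Let $\tilde\Sigma$ be a blocked version of $S/m$, or of $T/N$ with $N>N_0$. Let $\phi_1$ be the test of $H_{01}$ induced by $\Phi(X;\tilde\Sigma)$. In each of the three problems there is a test $\psi$ such that
\[
\E\psi-\E\phi_1=\theta_1^pK(\theta,\Sigma),\qquad K(\theta,\Sigma)>0,
\]
for all $\theta$ and all positive definite $\Sigma$. Hence $\Phi(X;\tilde\Sigma)$ is inadmissible under vector loss.
\end{thm}
\begin{proof}See Appendix.\end{proof}

\begin{remark}\rm
For a fixed partition, the blocked version of $T/N$ is the exact null maximum likelihood estimate among block-diagonal matrices. So in every dimension $n\ge2$, Theorem~\ref{thm:adm} becomes false if the rounded optimizer is replaced by the exact one. For MRD and a fixed partition, $\varrho$ may be taken arbitrarily small, and the condition $N>2C_1^2$ suffices.
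\end{remark}

\section{Discussion}\label{sec:disc}

Vector-loss admissibility of residual-based step-down procedures does not require knowledge of the covariance matrix, but it does depend on how the matrix is estimated. For $n=2$ and $N>N_0$, Corollary~\ref{cor:approx} and Theorem~\ref{thm:inadm} exhibit an inadmissible plug-in procedure as the almost sure limit of admissible ones.

We have not decided whether the procedure based on the sample covariance matrix, with neither rounding nor blocking, is admissible for $n\ge3$. The improvement in Theorem~\ref{thm:inadm} is made on a small set, and we do not claim that it is numerically large. Theorem~\ref{thm:adm} concerns vector loss only and gives no conclusion about additive loss or FDR control.

\appendix
\section{Appendix}

\proofof{Lemma~\ref{lem:section}}
\begin{proof}
If $j\in\cA$, replacing $x$ by $x+t\Lambda e_j$ adds $te_j$ to $\Lambda_{\cA}^{-1}x_{\cA}$. Thus $U_j^{\cA}$ is an increasing affine function of $t$, and the other residuals for $\cA$ do not depend on $t$.

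Consider an auxiliary run in which $j$ stays active but is never selected. Its histories $r_1,\dots,r_s$ do not depend on $t$. At $r_l$, $l<s$, it rejects an index $i_l$ with a constant score $M_l>C_{r_l}$. At $r_s$, no index other than $j$ has a score above $C_{r_s}$.

The actual run follows the auxiliary run until $j$ is selected. If this happens at $r_l$ with $l<s$, the score of $j$ is at least $M_l$, so $H_{0j}$ is rejected. At $r_s$, it is rejected exactly when its score exceeds $C_{r_s}$. Hence $H_{0j}$ is accepted if and only if
\[
h_{r_l,j}\bigl(U_j^{\cA(r_l)}\bigr)\le M_l\quad(l<s),\qquad
h_{r_s,j}\bigl(U_j^{\cA(r_s)}\bigr)\le C_{r_s},
\]
where the $l$th inequality is strict when $j<i_l$. By regularity, each condition defines an interval of $t$ when $p=2$ and a lower half-line when $p=1$. So does their intersection.
\end{proof}

\proofof{Lemma~\ref{lem:local}}
\begin{proof}
Write $W=W_k$ and $Y=\Sigma_k^{-1}(X-\mu_k)$. Let $\E_0$ denote expectation under $(\mu_k,\Sigma_k)$, and let $\mathcal F$ be the $\sigma$-field generated by $(Y_{-j},W)$.

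\emph{Step 1: moment conditions.} For $s\ge0$ and $b\in\R^n$, the likelihood ratio of $(\mu_k+b/(1+2s),\,\Sigma_k/(1+2s))$ to $(\mu_k,\Sigma_k)$ is a positive constant times $e^{b'Y-sW}$. Put
\[
M(b,s)=\E_0\bigl[De^{b'Y-sW}\bigr],
\]
which is smooth in $b$. Suppose $b_i\ge0$ for $i\ne j$. The assumptions on $\E D$ give $M\le0$ at $b_j=0$ and $M\ge0$ for $b_j>0$. If $p=2$, they also give $M\ge0$ for $b_j<0$. At $b_j=0$, therefore, the derivatives of $M$ in $b_j$ of orders $0,\dots,p-1$ vanish, and the derivative of order $p$ is nonnegative.

These relations hold on a set of $(b_{-j},s)$ with nonempty interior. Uniqueness of Laplace transforms gives
\begin{equation}\label{eq:mom}
\E_0(DY_j^i\mid\mathcal F)=0,\qquad 0\le i<p.
\end{equation}
Put $R=\E_0(DY_j^p\mid\mathcal F)$. The inequality at $b=0$ reads
\begin{equation}\label{eq:pos}
\E_0\bigl[Re^{-sW}\bigr]\ge0,\qquad s\ge0.
\end{equation}

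\emph{Step 2: the sign of $R$.} Using a regular conditional distribution, define the signed measure $\nu(B)=\E_0(D\,\mathbf 1\{Y_j\in B\}\mid\mathcal F)$. Fix a value of $(Y_{-j},W)$ with $W<c$, outside a null set. By Lemma~\ref{lem:section} and \eqref{eq:sign}, $\nu$ is nonnegative on an interval $I$ and nonpositive off $I$, where $I$ is a lower half-line if $p=1$. Its total variation is $\E_0(|D|\mid\mathcal F)$. We claim that $R=\int y^p\,d\nu\le0$, with equality only if $\nu=0$. There are three cases, each of which uses \eqref{eq:mom}.

If $I$ is $\varnothing$ or $\R$, then $\nu$ has one sign and total mass zero, so $\nu=0$.

If $I$ is a half-line with endpoint $a$, then $(y-a)\,d\nu$ has one sign, which is nonpositive for a lower half-line. Its integral is $\int y\,d\nu$. If this vanishes, $\nu$ is concentrated at $a$ and is therefore zero. This proves the claim for $p=1$, and shows that $\nu=0$ for $p=2$.

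If $I$ is bounded with endpoints $a_1\le a_2$, then $p=2$ and $R=\int(y-a_1)(y-a_2)\,d\nu\le0$. Equality concentrates $\nu$ on $\{a_1,a_2\}$, and \eqref{eq:mom} then gives $\nu=0$.

\emph{Step 3: localization.} Multiplying \eqref{eq:pos} by $e^{sc}$ yields
\[
\E_0\bigl[(-R)e^{s(c-W)}\mathbf 1\{W<c\}\bigr]\le\E_0|R|<\infty,\qquad s\ge0.
\]
Letting $s\to\infty$ shows that $R=0$ almost surely on $\{W<c\}$. By Step~2, $D=0$ almost surely there.

For the last assertion, take $s=0$ and let $\mathcal F$ be generated by $Y_{-j}$ alone. Steps~1 and~2 give $\E_0R\ge0$ and $R\le0$ almost surely. Hence $R=0$ and $D=0$ almost surely.
\end{proof}

\proofof{Theorem~\ref{thm:adm}}
\begin{proof}
Let $\psi$ have risk at most that of $\hat\phi_j$. Then $D=\psi-\hat\phi_j$ satisfies the assumptions on $\E D$ in Lemma~\ref{lem:local}. For integers $q\ge\lfloor-1/\varepsilon^2\rfloor$, put
\[
H_{q,k}=\{q_k\le q\}=\{\ell_k<(q+1)\varepsilon\}.
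\]
This is a set of the form $\{W_k<c\}$. These countably many sets cover the sample space, and the pairs $(q,k)$ are well ordered lexicographically.

Suppose that $D$ is not almost surely zero. Let $(q,k)$ be the first pair for which $D$ does not vanish almost surely on $H_{q,k}$. At each point of $H_{q,k}$ we have $(q_{\hat k},\hat k)\le(q,k)$. The points with strict inequality lie in earlier sets, so $D=0$ at almost all of them. At the other points $\hat k=k$, so $\hat\phi_j=\phi_j^k$, and \eqref{eq:sign} holds because $0\le\psi\le1$.

Thus \eqref{eq:sign} holds almost surely on $H_{q,k}$. Lemma~\ref{lem:local} gives $D=0$ almost surely there, a contradiction. This proves part~1. Part~2 follows by applying part~1 to every $j$. The statement for a single candidate follows from the last assertion of Lemma~\ref{lem:local}.
\end{proof}

\proofof{Corollary~\ref{cor:approx}}
\begin{proof}
Admissibility follows from Theorem~\ref{thm:adm}. By density, $\inf_k\ell_k=n+\log\det(T/N)$. When this is at least $-1/\varepsilon$, inequality \eqref{eq:near} says that the eigenvalues $\lambda_i$ of $\Sigma_{\hat k}^{-1}T/N$ satisfy
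\[
\sum_i(\lambda_i-\log\lambda_i-1)<\varepsilon.
\]
Hence $\Sigma_{\hat k}\to T/N$ almost surely as $\varepsilon\to0$. If also $m\to\infty$, then $\Sigma_{\hat k}\to\Sigma$ in probability.

Fix $\Lambda$. At each history, the residuals are linearly independent linear functions of $x$. Each score has countably many discontinuities and takes each value at most twice. So for almost every $x$, no residual lies at a discontinuity, and no score equals its cutoff or a competing score. For such $x$, the map $\Phi(x;\cdot)$ is constant near $\Lambda$.

Taking $\Lambda=\Sigma$ proves the last statement. For $m\ge n$, the vector $X$ has a conditional density given $T$, so we may also take $\Lambda=T/N$. This proves the remaining statement.
\end{proof}

\proofof{Lemma~\ref{lem:plane}}
\begin{proof}
We first construct a function $g_0$ with the required behavior near the origin, across the two rays and near the unit circle. We then correct it by a smooth function. The angles $0,\vartheta_0,\pi,\pi+\vartheta_0$ divide the circle into four arcs and the plane into four sectors.

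\emph{Step 1: the function $g_0$.} Let $f$ equal $1$ on $(0,\vartheta_0)$, $-3$ on $(\pi,\pi+\vartheta_0)$, and $-1$ elsewhere. Since $f(\vartheta)+f(\vartheta+\pi)$ is constant, $f$ has no Fourier components of nonzero even order. The equation
\[
(-1)^p\prod_{i=1}^p(\partial_\vartheta^2+4i^2)\,b_1=f
\]
therefore has a periodic solution $b_1\in W^{2p,\infty}$, smooth on each closed arc. It satisfies $(-\Delta)^p(\rho^{2p}b_1)=f$.

Let $\omega(\vartheta)$ be the angular distance to $\{0,\vartheta_0\}$. Choose a periodic function $b_2$ that is smooth with $\sigma b_2>0$ where $\omega>0$, and that equals $\sigma\omega^{2p}$ where $\omega\le\omega_0$, for some small $\omega_0>0$. Let $\chi(\rho)\in[0,1]$ be smooth, equal to $1$ for $\rho\le1/4$ and to $0$ for $\rho\ge1/2$. With $d=(1-\rho)_+$, put
\[
g_0=\chi\rho^{2p}b_1+(-1)^p(1-\chi)d^{2p}b_2\in W^{2p,\infty}(\R^2),\qquad f_0=\sigma(-\Delta)^pg_0 .
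\]
We record three properties.

(a) For $\rho\le1/4$ we have $f_0=|f|\ge1$.

(b) Across the rays $\vartheta=0$ and $\vartheta=\vartheta_0$, only the term $(-1)^p\rho^{-2p}\partial_\vartheta^{2p}g_0$ of $(-\Delta)^pg_0$ jumps. For $0<\rho<1$, the two one-sided limits of $f_0$ therefore have the sum
\[
2\chi+2\,(2p)!\,(1-\chi)(d/\rho)^{2p}>0 .
\]

(c) There is $\rho_0\in(1/2,1)$ such that, for $\rho_0\le\rho<1$, we have $f_0\ge c(d+\omega)^{2p}$, and all derivatives of $g_0$ of order at most $2p$ are $O((d+\omega)^{2p})$.

To verify (c), note that $\partial_\rho^i\partial_\vartheta^l(d^{2p}b_2)=O(d^{2p-i}\omega^{2p-l})$. This is $O((d+\omega)^{2p})$ if $i+l=2p$, and $O(d(d+\omega)^{2p})$ if $i+l<2p$. Up to terms of the second kind,
\[
f_0=\sigma\sum_{i=0}^p\binom pi\rho^{-2i}\,\partial_\rho^{2p-2i}\partial_\vartheta^{2i}(d^{2p}b_2).
\]
For $\omega\le\omega_0$, the $i$th term, including the factor $\sigma$, is a positive constant times $\rho^{-2i}d^{2i}\omega^{2p-2i}$. For $\omega\ge\omega_0$, the term $i=0$ is bounded below by a positive constant and the others are $O(d^2)$. In both cases the lower bound follows for small $d$.

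\emph{Step 2: a smooth correction.} Let $\mathcal Q$ be the product of $[0,\rho_0]$ with the disjoint union of the four closed arcs, together with one isolated point $*$. This space is compact. The function $f_0$ extends continuously to it by one-sided limits, with $f_0(*)=\int g_0$. For smooth $H$ with compact support in $B=\{\rho<\rho_0\}$, define $f_H=\sigma(-\Delta)^pH$ on $\mathcal Q\setminus\{*\}$ and $f_H(*)=\int H$. We claim that $f_0+f_H>0$ on $\mathcal Q$ for some $H$.

Suppose not. Separate the affine space $\{f_0+f_H\}$ from the open cone of strictly positive continuous functions. The Hahn--Banach and Riesz theorems give a probability measure $\mu$ on $\mathcal Q$ with
\[
\int f_H\,d\mu=0\quad\text{for all }H,\qquad\int f_0\,d\mu\le0 .
\]
Let $F$ be the image in the plane of the signed measure $\sigma\mu$ on $\mathcal Q\setminus\{*\}$. The first condition says that $(-\Delta)^pF=-\mu(\{*\})$ in $B$ as distributions. By analytic regularity for elliptic equations with constant coefficients \citep{Ho}, $F$ is a real-analytic function in $B$. It satisfies $\sigma F\ge0$ on the four open sectors.

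If $F\not\equiv0$ in $B$, its first nonzero homogeneous Taylor term $F_*$ at the origin also satisfies $\sigma F_*\ge0$. If $F_*$ is even, comparing the sector $(0,\vartheta_0)$ with its opposite shows that $F_*$ vanishes there. If $F_*$ is odd, the same conclusion follows for the sector $(\vartheta_0,\pi)$. Neither is possible for a nonzero polynomial. Hence $F=0$ in $B$ and $\mu(\{*\})=0$.

It follows that $\mu$ is carried by $\{\rho=0\}$, $\{\rho=\rho_0\}$ and the two copies of each of the rays $\vartheta=0,\vartheta_0$. Moreover, the two copies of each ray carry the same measure on $0<\rho<\rho_0$. Properties (a)--(c) give $\int f_0\,d\mu>0$, a contradiction.

Take $H$ as claimed and put $g=g_0+H$. On $\rho\le\rho_0$, the function $\sigma(-\Delta)^pg$ is bounded away from zero and $J$ is bounded. On $\rho_0\le\rho<1$, property (c) applies. Finally $\int g>0$, so $g$ can be normalized.
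\end{proof}

\proofof{Lemma~\ref{lem:corner}}
\begin{proof}
Let $\Pi$ be the span of the two gradients. Since $P$ is negative definite on $\Pi$, there is an invertible linear transform $z=(z_1,z_2)$ of $(F_1,F_2)$ with $P(t_1\nabla z_1+t_2\nabla z_2)=-t_1^2-t_2^2$ at $v_0$. After a rotation of $z$, the acceptance region is locally a sector $0<\vartheta<\vartheta_0<\pi$ in the $z$-plane.

Complete $z$ to smooth coordinates $(z,y)\in\R^2\times\R^3$ centered at $v_0$, with inverse $v=\Psi(z,y)$. In these coordinates $P(\partial)^p$ has order $2p$ and smooth coefficients. At the origin, its terms of order $2p$ in $z$ sum to $(-\Delta_z)^p$.

\emph{Step 1: the sign pattern.} Take $g$, $\sigma$ and $J$ from Lemma~\ref{lem:plane}. For small $a,\delta\in(0,1)$, define
\[
d(y)=\frac{a^2-|y|^2}{a},\qquad G=(\delta d)^{2p}\,g\Bigl(\frac z{\delta d}\Bigr)\quad\text{for }|y|<a,
\]
and put $G=0$ elsewhere. Thus $G$ is supported in a thin tube around the edge of the corner, and the tube narrows to width zero at $|y|=a$.

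Since $d\le a$, the derivatives of $\log d$ of order $i\ge1$ are $O(d^{-i})$, uniformly in $a$. The chain rule and the bounded support of $g$ give
\[
|\partial_z^\alpha\partial_y^\beta G|\le C\delta^{|\beta|}(\delta d)^{2p-|\alpha|-|\beta|}J\Bigl(\frac z{\delta d}\Bigr),\qquad|\alpha|+|\beta|\le2p,
\]
with $C$ independent of $a$ and $\delta$. The derivatives of order below $2p$ tend to zero as $|y|\to a$, and those of order $2p$ are bounded. Hence $G\in W^{2p,\infty}$, and
\[
P(\partial)^pG=\{(-\Delta)^pg\}\Bigl(\frac z{\delta d}\Bigr)+O(a+\delta)\,J\Bigl(\frac z{\delta d}\Bigr).
\]
Because $\sigma$ is unchanged by dilations, $\sigma(z)P(\partial)^pG\ge0$ almost everywhere for all small $a$ and $\delta$.

\emph{Step 2: a uniform integral inequality.} Let $\mathcal K$ be the closed cone of all $\xi$ with $\Omega$ positive semidefinite. The linear map $\xi\mapsto\nabla_y(\xi\cdot\Psi)(0,0)$ has kernel $\Pi$. Also $\Pi\cap\mathcal K=\{0\}$, since $\det\Omega<0$ on $\Pi\setminus\{0\}$.

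For nonzero $\xi\in\mathcal K$, write $\lambda=|\xi|$ and $f(y)=\xi\cdot\Psi(0,y)$. By compactness, we can fix $a$ small and find $c_0,C_0>0$ with the following property. For each such $\xi$ there is a unit vector along which the derivative of $f$ lies in $[c_0\lambda,C_0\lambda]$ throughout $|y|\le a$. Put $q=2p+2$. We claim that
\begin{equation}\label{eq:unif}
\int_{|y|<a}d^qe^{f+c_0\lambda d/4}\,dy\le C\int_{|y|<a}d^qe^f\,dy .
\end{equation}
Here and below, constants do not depend on $\xi$ or $\delta$.

Consider a chord of the ball parallel to that unit vector, of length $L$. Let $s$ be the distance from the endpoint at which $f$ takes its largest value $f^*$. Then $d=s(L-s)/a\le2s$ and $f^*-C_0\lambda s\le f\le f^*-c_0\lambda s$. With $l=\min(L,1/\lambda)$, the left integral over the chord is at most
\[
e^{f^*}(L/a)^q\int_0^Ls^qe^{-c_0\lambda s/2}\,ds\le Ce^{f^*}(L/a)^ql^{q+1}.
\]
The right integral over the chord is at least $e^{f^*-C_0}\{L/(2a)\}^q\int_0^{l/2}s^q\,ds$, which is a constant multiple of the same quantity. Integrating over the chords proves \eqref{eq:unif}.

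\emph{Step 3: the gain in power.} Let $\mathcal J$ be the absolute Jacobian of $\Psi$. Substituting $z=\delta d\,t$ and using $\int g=1$, we obtain
\[
\int Ge^{\xi\cdot v}\,dv=\delta^q\int_{|y|<a}d^qe^f\mathcal J(0,y)\{1+R(y)\}\,dy ,
\]
where
\[
|R(y)|\le\|g\|_1\bigl(e^{C\delta(1+\lambda)d}-1\bigr)\le C'\delta\,e^{c_0\lambda d/4}.
\]
The first bound holds because $\Psi$ and $\log\mathcal J$ are Lipschitz. The second holds for small $\delta$, because $d\le1$ and $e^{tx}-1\le te^x$ for $0\le t\le1$. By \eqref{eq:unif}, one sufficiently small $\delta$ makes $\int Ge^{\xi\cdot v}\,dv$ positive for all nonzero $\xi\in\mathcal K$.

Finally, put $D=t_0P(\partial)^pG/w$ with $t_0>0$. The numerator is bounded, and $w$ is bounded away from zero on its support. For small $t_0$, Step~1 gives $0\le\phi+D\le1$ after $D$ is set to zero on a null set. Identity \eqref{eq:D} completes the proof.
\end{proof}

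\proofof{Lemma~\ref{lem:mrd}}
\begin{proof}
Write $\hat\Lambda=A/\nu$ with $A=T-\kappa XX'$, where $(\kappa,\nu)$ is $(1,m)$ or $(0,N)$. Put $Q_0=X'A^{-1}X$ and $Q_j=X_j^2/A_{jj}$ for $j=1,2$. The first-stage residuals satisfy
\[
U_1^2=\nu(Q_0-Q_2),\qquad U_2^2=\nu(Q_0-Q_1).
\]
Define $v_0$ by
\[
A=\begin{pmatrix}1&\varrho\\\varrho&1\end{pmatrix},\qquad
a=\frac{(\gamma_1,\gamma_2)'}{\sqrt{\nu(1-\varrho^2)}},\qquad X=Aa .
\]
If $\kappa=1$, then $S=A$ is positive definite. If $\kappa=0$, then $S=A-XX'$ is positive definite because $Q_0=N_0/N<1$. So $v_0\in\mathcal V$.

At $v_0$ we have $U_j=\gamma_j$. The second-stage residual of coordinate $1$ is $\sqrt\nu X_1$, which exceeds $\gamma_3$ by \eqref{eq:rho}. Near $v_0$, both hypotheses are accepted if $U_1<\gamma_1$ and $U_2<\gamma_2$. If either inequality is strictly reversed, $H_{01}$ is rejected at the first or second stage. We therefore take $F_j=U_j^2-\gamma_j^2$.

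The linear combinations of their gradients are the vectors $\xi=\frac12\sum_{i=0}^2c_i\nabla Q_i$ with $c_0+c_1+c_2=0$. Put $k_i=1+\kappa Q_i$. Differentiation gives $dQ_0=2k_0a'\,dX-a'(dT)a$, with analogous formulas for $Q_1$ and $Q_2$. At $v_0$, therefore,
\[
\eta=c_0k_0a+\sum_{j=1}^2c_jk_jX_je_j,\qquad
\Omega=c_0aa'+\sum_{j=1}^2c_jX_j^2e_je_j' .
\]
Let $g_j=a_j/X_j=\gamma_j/(\gamma_j+\varrho\gamma_{3-j})$. Since $0<\varrho<1$, we have $0<1-g_2<g_1<1$. Define
\[
E_\beta=g_2^2c_0c_1+\beta c_0c_2+c_1c_2 .
\]
Expanding, and using $Q_0=g_1X_1^2+g_2X_2^2$, we find
\[
\det\Omega=X_1^2X_2^2E_{\beta_1},\qquad P(\xi)=k_1X_1X_2^2E_{\beta_2},
\]
where
\[
\beta_1=g_1^2,\qquad
\beta_2=\frac{g_1(k_0-g_2k_2)}{k_1}=g_1\,\frac{(1-g_2)+\kappa X_1^2g_1}{1+\kappa X_1^2}.
\]
The last fraction is a convex combination of $1-g_2$ and $g_1$. Hence both $\beta_1$ and $\beta_2$ lie in $((1-g_2)^2,1)$.

Substituting $c_0=-c_1-c_2$ gives
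\[
-E_\beta=g_2^2c_1^2+(g_2^2+\beta-1)c_1c_2+\beta c_2^2 .
\]
Its discriminant is $\{\beta-(1-g_2)^2\}\{\beta-(1+g_2)^2\}$, which is negative for $\beta=\beta_1,\beta_2$. Thus $\det\Omega<0$ and $P(\xi)<0$ whenever $(c_1,c_2)\ne0$. In particular, the two gradients are independent.
\end{proof}

\proofof{Lemma~\ref{lem:weight}}
\begin{proof}
Let $\mathbf D=(\mathbf u,\mathbf x_1,\mathbf x_2)$ and $\mathbf R=(\mathbf x_3,\dots,\mathbf x_n)$. Put $\Gamma=\mathbf D'\mathbf D$, $L=\mathbf D'\mathbf R$ and $T_*=\mathbf R'\mathbf R$. The matrix $\Gamma=\Gamma(V)$ is a continuous positive definite function of $V\in\mathcal V$.

Given $\mathbf D$, the matrix $\mathbf R$ has mean $\mathbf DB$ and independent normal rows with covariance $\Sigma_*$, where $B$ and $\Sigma_*$ depend only on $(\theta,\Sigma)$. Conditionally, $L$ is normal and $T_*-L'\Gamma^{-1}L$ is an independent Wishart matrix with $N-3$ degrees of freedom. The conditional density of $(L,T_*)$ is therefore
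\begin{equation}\label{eq:cond}
c(\Sigma_*)\,w_\Gamma(L,T_*)\exp\bigl[-\tfrac12\tr\{\Sigma_*^{-1}(T_*-B'L-L'B+B'\Gamma B)\}\bigr].
\end{equation}
Here
\[
w_\Gamma=(\det\Gamma)^{-(n-2)/2}\det(T_*-L'\Gamma^{-1}L)^{(m-n-1)/2}
\]
when $T_*-L'\Gamma^{-1}L$ is positive definite, and $w_\Gamma=0$ otherwise. Every positive definite $3\times3$ matrix is the Gram matrix of some design. So \eqref{eq:cond} integrates to one for every such $\Gamma$.

Let $\delta=\zeta^2/2$, $\Gamma_0=(1-\delta)\Gamma(v_0)$ and $M=\Gamma-\Gamma_0$. Choose $\mathcal U$ so that $\frac\delta2\Gamma\le M\le2\delta\Gamma$ on $\mathcal U$, in the positive semidefinite order. Put $\Xi=w_M/w_\Gamma$ when $V\in\mathcal U$ and $w_M>0$, and $\Xi=0$ otherwise.

Since $M\le\Gamma$, we have $w_\Gamma>0$ wherever $w_M>0$. Since also $m\ge n+1$, we have $\Xi\le(\det\Gamma/\det M)^{(n-2)/2}$, so $\Xi$ is bounded. Using the normalization of \eqref{eq:cond} with $M$ in place of $\Gamma$ gives
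\[
\E(\Xi\mid\mathbf D)=\exp\{-\tfrac12\tr(\Sigma_*^{-1}B'\Gamma_0B)\}\qquad\text{on }\{V\in\mathcal U\}.
\]
This is the first property. If $\Xi>0$, then $L'\Gamma^{-1}L\le2\delta L'M^{-1}L\le\zeta^2T_*$, which is the second.
\end{proof}

\proofof{Theorem~\ref{thm:inadm}}
\begin{proof}
Let $v_0$ be the corner in Lemma~\ref{lem:mrd}. Near $v_0$, the estimated correlation of the first two coordinates exceeds $\tau$. For $n=2$, the result therefore follows from Lemma~\ref{lem:corner} with $\psi=\phi_1+D(V)$.

Let $n\ge3$, write $\hat\Lambda=A/\nu$ as before, and take $\mathcal U$ and $\Xi$ from Lemma~\ref{lem:weight}. Let the subscript $*$ refer to coordinates $3,\dots,n$. Suppose $V\in\mathcal U$ and $\Xi>0$. Then $X_*X_*'\le\zeta^2T_*$, and hence
\[
A_*\ge(1-\zeta^2)T_*,\qquad X_*'A_*^{-1}X_*\le\frac{\zeta^2}{1-\zeta^2}.
\]
For $i\le2<l$ we have $A_{il}=(\mathbf x_i-\kappa X_i\mathbf u)'\mathbf x_l$ and $|\mathbf x_i-\kappa X_i\mathbf u|^2=A_{ii}$. So the estimated correlation of $i$ and $l$ is at most $\zeta/\sqrt{1-\zeta^2}$ in absolute value. For small $\zeta$ and $V$ near $v_0$, the set $\{1,2\}$ is thus a block under either kind of partition.

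At every history, the squared residual of an index $l\ge3$ is then at most $\nu X_*'A_*^{-1}X_*$. For small $\zeta$, none of these indices has a score above its cutoff. The residuals of coordinates $1$ and $2$ are those of the bivariate procedure. Consequently $\phi_1$ equals the bivariate test of Lemma~\ref{lem:mrd} whenever $\Xi>0$ and $V$ is near $v_0$.

Take $D$ from Lemma~\ref{lem:corner}, supported in a sufficiently small neighborhood of $v_0$ inside $\mathcal U$, and put
\[
\psi=\phi_1+\frac{D(V)\,\Xi}{\sup\Xi}.
\]
Then $0\le\psi\le1$. Conditioning on $(\mathbf x_1,\mathbf x_2)$ shows that $\E(\psi-\phi_1)$ is a positive multiple of $\E D(V)$, and so has the form $\theta_1^pK(\theta,\Sigma)$ with $K>0$. This difference is nonpositive under $H_{01}$ and strictly positive under $H_{A1}$. Replacing $\phi_1$ by $\psi$ and keeping the other tests gives a dominating procedure.
\end{proof}

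\end{document}
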